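\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\suf}{\mathrm{suf}}
\newcommand{\dest}{\mathrm{dest}}

\begin{document}
\begin{frontmatter}
\title{A Nearly Optimal Query Learning Algorithm for Ordered Multi-Terminal Binary Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic polynomial-time algorithm that learns an ordered multi-terminal binary decision diagram (OMTBDD) with $\tilde O(n)$ equivalence and $\tilde O(nw)$ membership queries. Here $n$ is the number of nodes, $w$ is the largest number of nodes labeled by one variable, and $\tilde O$ hides factors polylogarithmic in $n$ and in the number $m$ of variables. The best previous bounds were $n$ equivalence and $4n^2+2n\lceil\log_2m\rceil$ membership queries. We prove that the new total is optimal up to polylogarithmic factors among deterministic learners whose hypotheses are OMTBDDs of polynomial size. A second algorithm keeps the bound of $n$ equivalence queries and lowers the term $4n^2$ to $n^2$.
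\end{abstract}
\end{frontmatter}

\section{Introduction}

An \emph{ordered binary decision diagram (OBDD)} \cite{B86} computes a Boolean function by testing variables in a fixed order along a path in an acyclic graph. Allowing more than two output values gives an \emph{ordered multi-terminal binary decision diagram (OMTBDD)}. For a given order, every function has a unique reduced diagram. Its edges may skip any number of variables, which is one reason why it is often small.

Nakamura \cite{N23} showed that a reduced OMTBDD with $n$ nodes and $m$ variables can be identified with $n$ equivalence and $2n(\lceil\log_2m\rceil+3n)$ membership queries. The journal version \cite{N24} lowers the second bound to $2n(\lceil\log_2m\rceil+2n)$. To our knowledge, this is the best bound for a polynomial-time learner, even for OBDDs. The quadratic term arises because each edge is checked against the nodes of every variable that it skips. There are $\Omega(n^2)$ such pairs already for a conjunction.

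In this paper, we replace the quadratic term by $nw$, up to polylogarithmic factors. The \emph{width} $w$ is the largest number of nodes labeled by one variable. Edges that skip the variable are not counted, so $w$ is about $n/m$ when $n\ge m$ nodes are spread evenly over the variables. The bounds are as follows.

\begin{center}\small
\begin{tabular}{lll}
\hline
 & equivalence queries & membership queries\\
\hline
\cite{N23} & $n$ & $6n^2+2n\lceil\log m\rceil$\\
\cite{N24} & $n$ & $4n^2+2n\lceil\log m\rceil$\\
Theorem~\ref{th:main} & $O(n\log n\log m\log w)$ & $O(n\log n\log m\,(w+\log m\log w))$\\
Theorem~\ref{th:direct} & $n$ & $n^2+2n\lceil\log m\rceil$\\
\hline
\end{tabular}
\end{center}

Our main algorithm does not verify each edge separately. It extends each edge to a path by following $0$-edges, cuts these paths into segments, and lets segments share one description until a counterexample separates them. A single correction can therefore redirect many edges.

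Theorem~\ref{th:main} has two limitations. It gives no gain when $w$ is close to $n$, and its bound on equivalence queries exceeds $n$ by a polylogarithmic factor. We show that both are inherent for deterministic learners. With hypotheses of polynomial size, $\Omega(nw/\log n)$ queries are necessary for all widths from $2$ up to order $n/\log n$ (Theorem~\ref{th:total}). In particular, the exponent $2$ cannot be lowered in a bound that depends on $n$ alone. Moreover, already at width $2$, a learner that asks $n(\log n)^{O(1)}$ queries needs $\Omega(n\log n/\log\log n)$ equivalence queries (Theorem~\ref{th:tradeoff}).

\paragraph{Related Work}
The learning model is due to Angluin \cite{A88}. Gavald\`a and Guijarro \cite{GG95} adapted her automaton learner to OBDDs, and Nakamura \cite{N05} saved a factor of $m$ in membership queries. OBDDs of bounded width with an unknown variable order are studied in \cite{N00}. The halving algorithm \cite{A88} needs only $O(n\log(nm))$ equivalence queries, but its running time and hypotheses may be exponential. For automata, trade-offs between the two query types and lower bounds on their combined number appear in \cite{BDGW94,KGV23}. Theorem~\ref{th:tradeoff} is a bound of this kind.

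We use the classification trees of Kearns and Vazirani \cite{KV94} and the binary search on counterexamples of Rivest and Schapire \cite{RS93}. Twin tests and the two-stage search in Lemma~\ref{lem:witness} come from \cite{N05,N23}, and Theorem~\ref{th:direct} refines the algorithms of those papers. Sharing equal blocks of strings over a hierarchy of lengths goes back to \cite{KMR72}. The doubling argument in Lemma~\ref{lem:count} is of the kind used for heavy paths \cite{ST83}. Theorem~\ref{th:total} uses an adaptive form of the certificate argument of \cite{H95,HPRW96}, applied to fingerprinting of the equality function.

\section{Preliminaries}

Logarithms are to base $2$. We assume $m\ge2$ and put $h=\lceil\log m\rceil$ and $[k]=\{1,\dots,k\}$. The empty string is $\lambda$, the suffix of $e$ of length $i$ is $\suf(e,i)$, and $\dot r$ is the string $r$ with its first bit flipped. For a binary string $t$ and $i\ge|t|$, we write $t[i]=t0^{i-|t|}$.

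An OMTBDD is a rooted acyclic graph whose sinks carry distinct values. Each internal node carries one of the variables $x_1,\dots,x_m$ and has a $0$-edge and a $1$-edge. A node labeled $x_{i+1}$ has \emph{level} $i$, sinks have level $m$, and levels increase along edges. An input $e\in\{0,1\}^m$ selects a path from the root to a sink, whose value is the output. The \emph{width} is the largest number of internal nodes on one level. A diagram is \emph{reduced} if its nodes compute distinct functions. Reduction takes polynomial time and only deletes or merges nodes \cite{B86}.

The target is a reduced OMTBDD $D$ with $n$ nodes. The learner knows $m$ and the variable order. A \emph{membership query} for $e$ returns $D(e)$. An \emph{equivalence query} for an OMTBDD $H$ in the same order returns YES if $H$ computes the same function as $D$. Otherwise it returns an arbitrary \emph{counterexample} $e$ with $H(e)\ne D(e)$.

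A string $p$ of length $i<m$ is an \emph{access string} of a node $u$ of level $i$ if the inputs beginning with $p$ pass through $u$. Then $D(pr)$ depends only on $u$ and $r$. If $p$ is not an access string, these inputs skip $x_{i+1}$, so $D(pr)=D(p\dot r)$ for all $r$.

\section{Segment Classification Trees}

For a string $t$ with $|t|\le m$, the \emph{zero path} $Z(t)$ is the set of internal nodes of $D$ that have an access string of the form $t[i]$. For an interval $I$ of levels, $Z(t,I)$ is the set of nodes of $Z(t)$ with level in $I$. Zero paths follow $0$-edges, which gives the following property.

\begin{itemize}
\item[P1.] If $Z(s)$ and $Z(t)$ share a node of level $i$, they coincide on all levels $j\ge i$.
\end{itemize}

A \emph{probe} of level $i<m$ is a pair $\pi=(r,r')$ of strings of length $m-i$. Its \emph{outcome} on $t$ is
\[
\pi(t)=\begin{cases}
D(t[i]r') & \text{if $|t|\le i$ and $D(t[i]r)\ne D(t[i]\dot r)$},\\
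\mu & \text{otherwise},
\end{cases}
\]
where $\mu$ is a special symbol. We also put $\pi(\mu)=\mu$. An outcome costs at most three membership queries. The facts on access strings above imply a second property.

\begin{itemize}
\item[P2.] For a probe $\pi$ of level $i$, the outcome $\pi(t)$ is determined by $Z(t,\{i\})$, and it is $\mu$ if this set is empty.
\end{itemize}

A \emph{segment} is a pair $(t,I)$ of a string and an interval of levels. A \emph{classification tree} for $I$ is a binary tree whose internal nodes hold questions ``is the outcome of $\pi$ equal to $c$?'', where the level of $\pi$ lies in $I$. A segment $(t,I)$ reaches a leaf by answering these questions for $t$. By P2, segments $(s,I)$ and $(t,I)$ that reach different leaves satisfy $Z(s,I)\ne Z(t,I)$.

\begin{remark}
The trees of \cite{N05,N23} distinguish nodes of a single level. The trees here distinguish pieces of paths, so one tree may use probes of many levels.
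\end{remark}

\section{Algorithm}

\subsection{Hypothesis Data Structure}\label{sec:data}

\paragraph{Predictions}
The learner keeps a set $V$ of \emph{known nodes}. These are access strings of distinct internal nodes of $D$. Each $v\in V$ comes with a string $r_v$ such that $D(vr_v)\ne D(v\dot r_v)$. The \emph{rows} are $\lambda$ and the strings $v0,v1$ for $v\in V$.

A \emph{prediction} $\nu$ assigns to each row $t$ and level $i<m$ either a known node of length $i$ or $\mu$. It is a guess at $Z(t,\{i\})$. Let $\dest(t)$ be $\nu(t,i)$ for the least $i$ with $\nu(t,i)\ne\mu$. If there is no such $i$, let $\dest(t)$ be the sink with value $D(t[m])$. The hypothesis $H$ has root $\dest(\lambda)$, and the $b$-edge of $v\in V$ leads to $\dest(vb)$. Unreachable nodes are ignored.

We call $\nu$ \emph{ordered} if $\dest(t)$ has level at least $|t|$ for every row $t$. In that case $H$ is an OMTBDD with at most $n$ nodes. A \emph{witness} is a row $t$ together with a probe $\pi$, of some level $i$, such that
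\[
\pi(t)\ne\pi(\nu(t,i)).
\]
Lemma~\ref{lem:witness} in \ref{app:main} finds a witness from a counterexample, and also from a prediction that is not ordered.

\paragraph{Shared segments}
Halve $I_0=\{0,\dots,m-1\}$ repeatedly, as evenly as possible, down to singletons. Only the intervals of the resulting tree are used. An interval, or a segment on it, is \emph{long} if the interval is not a singleton. Long intervals have depths $0,\dots,h-1$.

Every stored segment $(t,I)$ is either \emph{empty} or \emph{anchored}. An anchored segment has a fixed probe, its \emph{anchor}. The anchored segments with the same interval and the same anchor level are grouped into \emph{batches}. For a singleton interval they form one batch. For a long interval they are grouped in order of anchoring, $\kappa$ to a batch, where $\kappa$ is a parameter. A long batch with $\kappa$ members is \emph{full}. The following conditions are maintained.

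\begin{itemize}
\item[CA.] [Anchor condition] The anchor $\alpha$ of $(t,I)$ has its level in $I$, and $\alpha(t)\ne\mu$.
\item[CB.] [Batch condition] Each batch has a classification tree for its interval. Each leaf is labeled by a member of the batch that reaches it. This member is the \emph{leader} of all members that reach the leaf.
\item[CS.] [Segment condition] The stored segments are $(t,I_0)$ for each row $t$, and the two \emph{children} $(t,I')$ and $(t,I'')$ of each long leader $(t,I)$, where $I',I''$ are the halves of $I$. The known nodes are the strings $t[i]$ for the leaders $(t,\{i\})$.
\end{itemize}

For the known node $v$ of a leader, $r_v$ is the first component of the leader's anchor.

To compute $\nu(t,i)$, start at $(t,I_0)$. If the current segment is empty, return $\mu$. Otherwise move to its leader $(s,I)$. If $I=\{i\}$, return $s[i]$. If $I$ is long, continue with the child of $(s,I)$ whose interval contains $i$. The leaf of each anchored segment is stored, so this computation asks no queries.

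\subsection{Pseudocode}

The learner, QLearn-Segments, is Algorithm~\ref{alg:main}. We use the following counters:
\begin{itemize}
\item $R$ is the number of rows, and $X=hR\lfloor\log R\rfloor$;
\item $A$ is the number of anchored segments;
\item $B$ is the number of long leaders, and $B_f$ is the number of those in full batches.
\end{itemize}
The test in Line~\ref{line:test} can succeed only if $\kappa<4w$. It lets the learner find a suitable batch size without knowing $w$.

\begin{algorithm}[ht]
\caption{QLearn-Segments()}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\kappa\gets4$
\STATE Start a new \emph{run}: let $V=\emptyset$ and store only the empty segment $(\lambda,I_0)$.\label{line:start}
\LOOP
\IF{$\nu$ is ordered}
\STATE Ask an equivalence query for $H$. On YES, \textbf{return} the reduced form of $H$.
\ENDIF
\STATE Find a witness $(t,\pi)$ by Lemma~\ref{lem:witness} and call Update$(t,\pi)$.
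\IF{$B_f>A/4+X$, or some level has more than $\kappa$ known nodes}\label{line:test}
\STATE Double $\kappa$ and go to Line~\ref{line:start}.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Update (Algorithm~\ref{alg:update}) retraces the computation of the wrong prediction. It either separates a segment from its leader or anchors an empty segment.

\begin{algorithm}[ht]
\caption{Update$(t,\pi)$}\label{alg:update}
\begin{algorithmic}[1]
\STATE $c\gets\pi(t)$, \ $g\gets(t,I_0)$
\WHILE{$g$ is anchored}
\STATE $(s,I)\gets$ the leader of $g$
\IF{$\pi(s)\ne c$}
\STATE Replace the leaf of $g$ by the question ``is the outcome of $\pi$ equal to $c$?'', with yes-leaf $g$ and no-leaf $(s,I)$.
\STATE Move each member at the old leaf to its new leaf by evaluating $\pi$.
\STATE Call Promote$(g)$ and \textbf{return}.
\ENDIF
\STATE $g\gets$ the child of $(s,I)$ whose interval contains the level of $\pi$\label{line:child}
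\ENDWHILE
\STATE Call Anchor$(g,\pi)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Anchor$(g,\pi)$}
\begin{algorithmic}[1]
\STATE Give $g$ the anchor $\pi$. Put $g$ into the last batch for its interval and anchor level, opening a new batch if there is none or the last one is full.
\IF{$g$ is the only member}
\STATE Let the tree of the batch be one leaf labeled $g$, and call Promote$(g)$.
\ELSE
\STATE Find the leaf that $g$ reaches.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Promote$(g)$, where $g=(t,I)$ has anchor $\alpha$}
\begin{algorithmic}[1]
\IF{$I=\{i\}$}
\STATE Add $v=t[i]$ to $V$, and store the empty segments $(v0,I_0)$ and $(v1,I_0)$.
\ELSE
\STATE Store the two children of $g$ as empty segments.
\STATE Call Anchor$(g',\alpha)$ for the child $g'$ whose interval contains the level of $\alpha$.
\ENDIF
\end{algorithmic}
\end{algorithm}

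\subsection{Example of Algorithm Execution}

Let $m=4$, and let $D$ have value $2$ if $x_1=x_2=0$ and value $x_3\vee x_4$ otherwise. The first hypothesis is the constant $2$. The counterexamples $1000$, $0100$ and $1001$ create the known nodes $\lambda$, $0$ and $100$. The last of them makes $(1,I_0)$ a leader anchored at level $3$. The counterexample $0101$ then anchors $(01,I_0)$ at level $3$, with leader $(1,I_0)$. Now $\dest(1)=\dest(01)=100$.

The next counterexample, $0110$, gives the witness with row $01$ and probe $(10,10)$. Row $1$ has the same outcome, so Update descends to $(1,\{2\})$ and creates the node $10$. Both $\dest(1)$ and $\dest(01)$ become $10$. Any other row with the same leader would have been redirected without a query.

Finally, the counterexample $1001$ anchors $(100,I_0)$, again with leader $(1,I_0)$. This gives $\dest(100)=10$, so the prediction is not ordered. Two calls of Update separate row $100$ from row $1$, first on $I_0$ and then on $\{2,3\}$. The hypothesis is then correct.

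\subsection{Correctness and Efficiency}

\begin{theorem}\label{th:main}
Let $D$ be a reduced OMTBDD with $n\ge2$ nodes and width at most $w$, where $w\ge2$. Without knowing $n$ or $w$, QLearn-Segments outputs $D$ in time polynomial in $n$ and $m$. It asks
\[
O(n\log n\log m\log w)
\]
equivalence queries, each for an OMTBDD with at most $n$ nodes, and
\[
O\bigl(n\log n\log m\,(w+\log m\log w)\bigr)
\]
membership queries. If $w$ is known, starting with $\kappa=4w$ removes the factor $\log w$ from both bounds.
\end{theorem}
\begin{proof}
See \ref{app:main}.
\end{proof}

Padding with zeros also saves queries when the prediction is computed directly, without shared segments. This improves the bounds of \cite{N23,N24} for every target.

\begin{theorem}\label{th:direct}
A deterministic polynomial-time algorithm learns every reduced OMTBDD with $n$ nodes, $K$ of which are sinks, with at most $n-K+1$ equivalence queries and at most $n^2+2n\lceil\log m\rceil$ membership queries.
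\end{theorem}
\begin{proof}
See \ref{app:direct}.
\end{proof}

\section{Tightness of the Bounds}

Let $\mathcal C(n,w)$ be the class of functions computed by OBDDs on $m\ge n$ variables with at most $n$ nodes and width at most $w$. The bounds in this section hold for deterministic learners that know $n$ and $w$ and have unlimited running time.

\subsection{Total Number of Queries}

\begin{theorem}\label{th:total}
Let $s\ge n$, $\ell=\lfloor\log s\rfloor+1$ and $4\ell\le w\le n/(4\ell)$. A learner for $\mathcal C(n,w)$ whose hypotheses have at most $s$ nodes asks at least $nw/(384\ell)$ queries on some target.
\end{theorem}
\begin{proof}
See \ref{app:lower}.
\end{proof}

For $s$ polynomial in $n$, the bound is $\Omega(nw/\log n)$. The same bound holds for $2\le w<4\ell$, because Theorem~\ref{th:tradeoff} below, with $a=2$ and $d=1$, gives $\Omega(n)$ queries. For $w>n/(4\ell)$, inclusion of the classes gives $\Omega(n^2/\log^2n)$. Hence, for $n\le m\le n^{O(1)}$, the total in Theorem~\ref{th:main} is optimal up to a factor $(\log n)^{O(1)}$ for all $2\le w\le n$.

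\subsection{Number of Equivalence Queries}

\begin{theorem}\label{th:tradeoff}
Suppose that $\mathcal C(n,2)$ is learned with at most $E$ equivalence queries, of any size, and at most $M$ membership queries. Then, for all integers $a\ge2$ and $d\ge1$,
\[
\frac Ed+\frac{E+M}a\ge n-2a^d .
\]
\end{theorem}
\begin{proof}
See \ref{app:lower}.
\end{proof}

Suppose that $E+M\le kn$ for an integer $k$ with $2\le k\le n/16$. Taking $a=4k$ and $d=\lfloor\log_a(n/4)\rfloor$ gives $E\ge dn/4=\Omega(n\log n/\log k)$. Thus no learner combines $O(n)$ equivalence queries with $n^{1+o(1)}$ membership queries at width $2$. Taking instead $d=1$ and $a=\lfloor\delta n/4\rfloor$ shows that $E\le(1-\delta)n$ forces $M=\Omega(n^2)$, for each fixed $\delta>0$.

\section{Conclusions and Future Work}

Up to polylogarithmic factors, the number of queries needed to learn an OMTBDD deterministically with hypotheses of polynomial size is its size times its width. A polynomial-time algorithm attains this number with nearly linearly many equivalence queries. The exact logarithmic factors remain open. We also do not know whether $O(n)$ equivalence and $O(n^{1+\varepsilon}w+n\log m)$ membership queries suffice in polynomial time for each fixed $\varepsilon>0$. The algorithms have not been evaluated experimentally.

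\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The first lemma holds for any prediction, however it is stored.

\begin{lemma}\label{lem:witness}
If $\nu$ is not ordered, a witness can be found without queries. If $\nu$ is ordered and $e$ is a counterexample to $H$, a witness can be found with at most $2h+2$ membership queries.
\end{lemma}
\begin{proof}
If $v=\dest(t)$ has level $|v|<|t|$, take $\pi=(r_v,r_v)$. Then $\pi(t)=\mu\ne\pi(v)$.

Now let $\nu$ be ordered. Put $c=H(e)$ and $F(p)=D(p\cdot\suf(e,m-|p|))$. List the rows used by $e$ in $H$: put $t_0=\lambda$, and put $t_{l+1}=ve_{|v|+1}$ as long as $v=\dest(t_l)$ is a known node. When $\dest(t_{k-1})$ is a sink, end the list with the string $t_k=t_{k-1}[m]$. Then $k\le m+1$ and $F(t_0)\ne c=F(t_k)$. Binary search finds $l$ with $F(t_l)\ne c=F(t_{l+1})$ using at most $h+1$ queries.

Put $t=t_l$. Let $v=\dest(t)$ if $l<k-1$, and let $v=t[m]$ otherwise. In both cases $F(v)=F(t_{l+1})=c$. Put $i=|v|\ge|t|$ and query $F(t[i])$.

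\emph{Case 1: $F(t[i])=c$.} Binary search finds $j$ with $|t|\le j<i$ and $F(t[j])\ne c=F(t[j+1])$ using at most $h$ queries. These two inputs can differ only in bit $j+1$. Hence $D(t[j]r)\ne D(t[j]\dot r)$ for $r=\suf(e,m-j)$, and the probe $\pi=(r,r)$ has $\pi(t)\ne\mu$. On the other hand, $\nu(t,j)=\mu$ because $j$ is smaller than the level of $\dest(t)$.

\emph{Case 2: $F(t[i])\ne c$.} Then $v\ne t[i]$, so $v$ is the known node $\nu(t,i)$. The probe $\pi=(r_v,\suf(e,m-i))$ has $\pi(v)=c$, whereas $\pi(t)$ is either $\mu$ or $F(t[i])$.
\end{proof}

\begin{lemma}\label{lem:update}
On a witness, Update preserves CA, CB and CS, and the known nodes remain access strings of distinct nodes of $D$. It anchors an empty segment or makes a new leader. It anchors at most $h+1$ segments and creates at most one known node.
\end{lemma}
\begin{proof}
Let $i$ be the level of $\pi$. The loop follows the computation of $\nu(t,i)$, and the string of the current segment $g$ always has outcome $c$. Line~\ref{line:child} is never reached with $I=\{i\}$, since that would give $\pi(\nu(t,i))=\pi(s)=c$.

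If the loop reaches an empty segment, then $\nu(t,i)=\mu$. Hence $c\ne\mu$, and $\pi$ is a valid anchor for $g$. If it reaches a leader with $\pi(s)\ne c$, then $g$ is not itself a leader. The new question has its level in $I$ and sends $g$ and $(s,I)$ to their own leaves. Promote hands an anchor only to a child that has the same string and contains the anchor level. Thus CA and CB are preserved. CS is preserved because Promote is called once for each new leader. The calls of Anchor and Promote descend a single branch of the interval tree, which gives the two counts.

For a leader $(t,\{i\})$, CA and P2 show that $t[i]$ is an access string. All leaders on $\{i\}$ lie at different leaves of one tree. By P2, they access different nodes.
\end{proof}

The next lemma is the main step. It shows that few segments are leaders when $\kappa$ is large compared with $w$.

\begin{lemma}\label{lem:count}
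Whenever CA, CB and CS hold,
\[
B_f\le\frac w\kappa A+X\qquad\text{and}\qquad B-B_f\le hn+X .
\]
\end{lemma}
\begin{proof}
For an internal node $u$ of $D$, let $\rho(u)$ be the number of current rows $s$ with $u\in Z(s)$. Consider a long leader $g=(t,I)$. By CA and P2, $Z(t,I)$ has a node $u(g)$ at the anchor level. Let $\tau(g)$ be the number of current rows $s$ with $Z(s,I)=Z(t,I)$. All these rows are counted in $\rho(u(g))$. Call $g$ \emph{typical} if $\tau(g)>\rho(u(g))/2$.

We first show that at most $X$ long leaders are not typical. Fix a row $t$ and a depth in the interval tree. Let $g_1,\dots,g_p$ be the non-typical long leaders with this row and depth. Their intervals $J_1,\dots,J_p$ are disjoint, and we list them in increasing order. We have $\rho(u(g_1))\ge2\tau(g_1)\ge2$. For $j>1$, the node $u(g_{j-1})$ lies on $Z(t)$ at a level before $J_j$. By P1, every row $s$ with $u(g_{j-1})\in Z(s)$ satisfies $Z(s,J_j)=Z(t,J_j)$. Therefore
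\[
\rho(u(g_j))\ge2\tau(g_j)\ge2\rho(u(g_{j-1})).
\]
It follows that $2^p\le R$. Summing over the $R$ rows and the $h$ depths gives the bound $X$.

Next, let $g=(t,I)$ and $g'=(t',I)$ be typical leaders of one batch with $u(g)=u(g')$. The rows counted by $\tau(g)$ and those counted by $\tau(g')$ are two strict majorities of the same set. They intersect, so $Z(t,I)=Z(t',I)$. By P2 and CB, $g=g'$. Thus a batch with anchor level $i$ has at most $w_i$ typical leaders, where $w_i\le w$ is the number of nodes of $D$ on level $i$.

There are at most $A/\kappa$ full batches, which proves the first inequality. For each long interval $I$ and each $i\in I$, at most one batch is not full. Each level lies in at most $h$ long intervals. Hence the batches that are not full have at most $h\sum_iw_i\le hn$ typical leaders, which proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
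We first bound the length of a run. Before each call of Update, the test in Line~\ref{line:test} of Algorithm~\ref{alg:main} is false, so $B_f\le A/4+X$. Lemma~\ref{lem:count} then gives $B\le A/4+hn+2X$. By CS, $A\le R+2B$. Combining these inequalities yields
\[
A\le2R+4hn+8X .
\]
By Lemma~\ref{lem:update}, $R=2|V|+1\le2n$, and one more call increases $A$ by at most $h+1$. Throughout every run, therefore,
\[
A\le A^*:=4n+4hn+16hn\log(2n)+h+1=O(n\log n\log m).
\]
Within a run, a segment is anchored at most once and becomes a leader at most once. So a run has at most $2A^*$ calls of Update and at most $2A^*+1$ equivalence queries.

If $\kappa\ge4w$, the test in Line~\ref{line:test} is always false, by Lemmas~\ref{lem:update} and~\ref{lem:count}. Hence $\kappa$ stays below $8w$. There are at most $2+\log w$ runs, and their values of $\kappa$ sum to less than $16w$. The last run ends with YES, so the output is $D$. This proves correctness and the bound on equivalence queries. Each hypothesis has at most $n$ nodes, since its internal nodes and sinks correspond to distinct nodes of $D$.

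We now count the membership queries of a run. Each classification tree has at most $\kappa+1$ leaves. For long intervals this follows from the batch size, and for singletons from Line~\ref{line:test}. An anchored segment answers each question on its path once, either when it joins the batch or when the question is inserted. These answers cost at most $3\kappa A^*$ queries in total. Finding a witness and running the loop of Update cost $O(h)$ further queries per call. The values $D(t[m])$ cost one query per row. Thus a run asks $O(A^*(\kappa+h))$ membership queries, and all runs together ask $O(A^*(w+h\log w))$.

Starting with $\kappa=4w$ gives a single run. Finally, the stored data have polynomial size and each iteration takes polynomial time.
\end{proof}

\section{Proof of Theorem~\ref{th:direct}}\label{app:direct}

\begin{proof}
We use known nodes, rows and hypotheses as in Section~\ref{sec:data}, but define $\nu$ differently. For each level $i<m$, keep a binary tree $T_i$ that classifies strings $p$ of length $i$. Its questions are \emph{twin tests} ``$D(pr)\ne D(p\dot r)$?'' and \emph{single tests} ``$D(pr)=c$?''. Its leaves are labeled by $\mu$ and by the known nodes of length $i$. Initially it is the single leaf $\mu$. We maintain two properties: each known node reaches its own leaf, and the path to each leaf other than $\mu$ uses the yes-edge of a twin test.

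Let $\nu(t,i)$ be the label of the leaf reached by $t[i]$ if $i\ge|t|$, and $\mu$ otherwise. This prediction is always ordered. On a counterexample $e$, run the search of Lemma~\ref{lem:witness}, whose notation we keep.
\begin{itemize}
\item In Case 1, the string $p=t[j]$ reaches $\mu$ in $T_j$. Replace this leaf by the twin test for $r$, with yes-leaf $p$ and no-leaf $\mu$.
\item In Case 2, the string $p=t[i]$ reaches $v$ in $T_i$. Replace this leaf by the single test for $\suf(e,m-i)$ and $c$, with yes-leaf $v$ and no-leaf $p$.
\end{itemize}
Add $p$ to $V$. Both properties are preserved. Since $p$ passes a twin test, it is an access string, and that test supplies $r_p$. Access strings of the same node reach the same leaf, so $p$ accesses a new node. Hence there are at most $N=n-K$ counterexamples and at most $N+1$ equivalence queries.

The learner stores all answers and never repeats a query. Each new node is a row padded with zeros. By induction, every row therefore has the form $0^j$ or $v10^j$ with $v\in V$ and $j\ge0$. Consequently, the number of distinct strings classified by $T_i$ is at most one more than the number of known nodes of length less than $i$.

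Sort the final known nodes by length. The test created together with the $k$th of them is applied to at most $k$ strings, at a cost of at most two queries each. All tests thus cost at most $N(N+1)$ queries. The values $D(t[m])$ cost at most $N+1$, and the searches cost at most $N(2h+2)$. The total is at most
\[
N^2+4N+1+2hN\le n^2+2hn,
\]
because either $N=0$ or $N\le n-2$. Each of the at most $N+1$ iterations takes polynomial time.
\end{proof}

\section{Proofs of Theorems~\ref{th:total} and~\ref{th:tradeoff}}\label{app:lower}

We use two gadgets. A \emph{selector} with $N$ exits is a chain of $N-1$ nodes with distinct variables. An input leaves by exit $p<N$ if the $p$th variable is the first one equal to $1$, and by exit $N$ if all are $0$.

A \emph{tournament} with $a\ge2$ entries is built from a full binary tree with $a$ leaves. Each inner vertex has its own variable, which comes after those of its descendants and chooses one of its children. The leaf reached from the root by these choices is the \emph{winner}. For each non-root vertex, the gadget has a node labeled by the variable of the parent. If that variable does not choose the vertex, the computation takes the \emph{losing exit}. Otherwise it moves to the node of the parent, or takes the \emph{winning exit} if the parent is the root. A computation that enters at a leaf takes the winning exit exactly when that leaf is the winner. The gadget has $2a-2$ nodes and width $2$.

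\begin{lemma}\label{lem:perm}
For $w\ge2\ell$ there are permutations $\sigma_1,\dots,\sigma_\ell$ of $[w]$ with the following property. Put $\sigma_y=\sigma_\ell^{y_\ell}\circ\dots\circ\sigma_1^{y_1}$ for $y\in\{0,1\}^\ell$. Then $\sigma_z^{-1}\sigma_y$ has fewer than $2\ell$ fixed points whenever $y\ne z$.
\end{lemma}
\begin{proof}
Choose the $\sigma_i$ independently and uniformly. If $y_i\ne z_i$, exactly one factor of $\sigma_z^{-1}\sigma_y$ involves $\sigma_i$, so the product is uniform. It has at least $2\ell$ fixed points with probability at most $\binom w{2\ell}(w-2\ell)!/w!=1/(2\ell)!$. Exchanging $y$ and $z$ does not change the fixed points. There are fewer than $2^{2\ell-1}\le(2\ell)!$ unordered pairs, so a union bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:total}]
Put $C=\lfloor n/(4w)\rfloor$, $b=\lfloor w/2\rfloor$ and $q=\lfloor w/(4\ell)\rfloor$. Fix permutations as in Lemma~\ref{lem:perm}. An \emph{item} is a pair in $[C]\times[b]$. A \emph{labeling} is a map $\theta$ from items to $[w]$ that is injective on each set $\{c\}\times[b]$.

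\emph{The targets.} The variables form five consecutive blocks, which determine
\begin{enumerate}
\item an item $P$, through a selector with $Cb$ exits;
\item a string $y\in\{0,1\}^\ell$;
\item a string $z\in\{0,1\}^\ell$, in reverse order;
\item a number $c'\in[C]$, through a second selector;
\item a number $p'\in[b]$, as the winner of a tournament.
\end{enumerate}
Put $P'=(c',p')$. We say that the input \emph{mentions} $P$ and $P'$. Define $f_\theta$ to be $1$ if
\begin{equation}\label{eq:target}
\sigma_z^{-1}\sigma_y(\theta(P))=\theta(P'),
\end{equation}
and $0$ otherwise.

An OBDD for $f_\theta$ is built as follows. The first selector is followed by $2\ell$ levels of $w$ nodes each, which apply the permutations to a state in $[w]$. Exit $P$ enters them in state $\theta(P)$. Each final state $u$ has its own copy of the second selector. Exit $c'$ of this copy leads to entry $p$ of the tournament if $\theta(c',p)=u$, and to sink $0$ if there is no such $p$. The winning and losing exits lead to sinks $1$ and $0$. The width is $w$, and the number of nodes is
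\[
(Cb-1)+2\ell w+(C-1)w+(2b-2)+2\le\tfrac32Cw+2\ell w\le n .
\]
At most $n\le m$ variables are used, so $f_\theta\in\mathcal C(n,w)$.

\emph{The adversary.} The adversary keeps a partial labeling, initially empty, and a function $G$ defined from it. If both items mentioned by an input are labeled, $G$ is given by (\ref{eq:target}). Otherwise $G=1$ exactly when $P=P'$ and $y=z$.

Suppose that some item is unlabeled. Fixing both $P$ and $P'$ to this item turns $G$ into the equality function of $y$ and $z$. The $2^\ell$ values of $y$ leave distinct functions of $z$, so every diagram for $G$ has at least $2^\ell>s$ nodes. Thus every hypothesis differs from $G$.

The adversary answers a membership query according to $G$. It answers an equivalence query with an input on which the hypothesis differs from $G$. In both cases it records the input and its value under $G$. As soon as an unlabeled item is mentioned by $q$ records, the adversary labels it without changing any recorded value. If two items reach this threshold together, they are labeled in turn.

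Such a label exists for any unlabeled item $P$ mentioned by at most $q$ records. A record that mentions $P$ and a different unlabeled item is unaffected. So is a record that mentions $P$ twice and has $y=z$. Every other record that mentions $P$ has value $0$. If it mentions $P$ twice, it excludes fewer than $2\ell$ labels by Lemma~\ref{lem:perm}. If it mentions $P$ and a labeled item, it excludes one label. Injectivity excludes at most $b-1$ more. Since $2\ell q+b-1<w$, a label remains.

By the same argument, after any query the remaining items can be labeled one at a time. The answers are therefore always consistent with some $f_\theta$.

\emph{The count.} A record mentions at most two items. So an unlabeled item exists as long as fewer than $Cbq/2$ queries have been asked. Suppose the learner stops at such a time. Its output must be correct for a consistent target, so its reduced form has at most $n\le s$ nodes. The adversary can answer one more equivalence query for this diagram. That yields a consistent target on which the output is wrong, a contradiction. Hence the number of queries is at least
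\[
\frac{Cbq}2\ge\frac12\cdot\frac n{8w}\cdot\frac w3\cdot\frac w{8\ell}=\frac{nw}{384\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tradeoff}]
We may assume that $N=n-2a^d$ is positive. Take a complete $a$-ary tree of depth $d$. Give each inner vertex a tournament whose entries are its children, and order the variables so that deeper tournaments come first. Define a function $G_\gamma$ for each vertex $\gamma$. At the root it is $0$. For a child $\beta$ of $\gamma$, put $G_\beta=1$ if $\beta$ wins the tournament of $\gamma$, and $G_\beta=G_\gamma$ otherwise. These two functions differ on an input where $\beta$ wins and all its proper non-root ancestors lose.

Send every winning exit to sink $1$. Send the losing exit at $\gamma$ to the entry of $\gamma$ in the tournament of its parent, or to sink $0$ if $\gamma$ is the root. Then every $G_\gamma$ is computed by a node, and the tournaments have $2(a^d-1)$ nodes in total. Put a selector with $N$ exits in front of them. For a map $\theta$ from exits to vertices, connect exit $p$ to the node for $G_{\theta(p)}$. The resulting diagram has at most $N+2a^d-1\le n$ nodes, so its function $f_\theta$ lies in $\mathcal C(n,2)$.

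The adversary starts with $\theta(p)$ equal to the root for every $p$. It records all membership queries and counterexamples. Let $Q_p$ be the set of recorded inputs that select exit $p$. Call $p$ \emph{open} if $\theta(p)$ is not a leaf and $|Q_p|<a$. If $p$ is open, some child of $\theta(p)$ wins on no input of $Q_p$. Moving $\theta(p)$ to this child changes $f_\theta$ but preserves its values on all recorded inputs.

Membership queries are answered by $f_\theta$. A hypothesis different from $f_\theta$ receives a counterexample. For a hypothesis equal to $f_\theta$, the adversary moves an open exit as above and returns a counterexample for the new function. It answers YES only if no exit is open.

While an exit is open, two different targets are consistent with all answers. So no exit is open when the learner stops. Each equivalence query causes at most one move, so at most $E/d$ exits have reached a leaf. At most $(E+M)/a$ exits have $|Q_p|\ge a$. Therefore $N\le E/d+(E+M)/a$.
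\end{proof}

\end{document}
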